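\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\TV}{TV}
\newcommand{\I}{\mathcal{I}_\tau}
\newcommand{\J}{\mathcal{J}_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\bf Time-Varying Vector Error-Correction Models:\\
A Short Proof of the Estimation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Gao, Peng and Yan (2023) on local linear estimation of a time-varying vector error-correction model. The theorem consists of a central limit theorem, a uniform rate for the coefficient estimator, and a uniform rate for its estimated covariance matrix. We deduce all three from one property of the stochastic trends: in every kernel window they are large, and they are almost orthogonal to the errors and to the other regressors. The property follows from an elementary exponential inequality and summation by parts. No Brownian limit, Gaussian approximation or sample-dependent rotation is needed, and the only limit theorem we quote is the martingale central limit theorem. The moment and bandwidth conditions are unchanged, while independence of the innovations is relaxed.

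\medskip
\noindent\textbf{Keywords:} Cointegration, Kernel-Induced Degeneracy, Local Linear Estimation, Martingale Inequalities, Uniform Convergence
\end{abstract}

\section{Introduction}

Error-correction models describe how integrated time series return to a long-run equilibrium (Johansen, 1995). Over a long sample, the speed of that adjustment may change even when the equilibrium does not. Gao, Peng and Yan (2023), GPY hereafter, therefore study the model
\begin{equation}\label{model}
\Delta y_t=\Pi(\tau_t)y_{t-1}+\sum_{j=1}^{p_0-1}\Gamma_j(\tau_t)\Delta y_{t-j}+u_t,
\qquad u_t=\omega(\tau_t)\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
in which $y_t,\varepsilon_t\in\mathbb R^d$, $\tau_t=t/T$, and $\Pi(\tau)=\alpha(\tau)\beta^\top$ with $d\times r_0$ factors. Their main result, Theorem 2.1, is the limit theory of the local linear estimator of the coefficient functions. Their results on the cointegration matrix, the lag length, the rank and parameter stability all build on it. An expanded version of their paper has since been published; our numbering and comparisons refer to the arXiv text.

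The difficulty is that an integrated regressor hardly moves, relative to its level, within a kernel window. The local signal matrix is then singular in the limit. Phillips, Li and Gao (2017) discovered this degeneracy and resolved it by a sample-dependent rotation. Their method was developed by Li, Phillips and Gao (2016, 2020) and remains in use (e.g., Liao and Wang, 2026). GPY's proof, the only earlier proof of the theorem that we know, follows it. After a stationary approximation, the rotated regressors are normalized at three different rates, and their sample moments are shown to converge to Brownian functionals. Uniformity in $\tau$ then calls for a strong invariance principle, a Nagaev-type inequality and three separate truncation and covering arguments (their Lemmas 2.1 and A.1--A.4).

None of these Brownian functionals appears in the theorem, and we show that they can be left out of the proof. Our contributions are the following.
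\begin{enumerate}
\item We treat the trend regressors as a linear space to be partialled out. A single inequality for this space (Lemma \ref{trend}) replaces the rotation, the three rates and the limits. Its proof bounds the martingale score first. The lower bound on the signal is then read off from the identity $(f_{t+1}-f_t)^2=f_{t+1}^2-f_t^2-2f_t(f_{t+1}-f_t)$.
\item We derive the uniform bounds from one exponential inequality (Lemma \ref{expo}). It holds for all weight sequences at once, and hence for all $\tau$, including the boundary points.
\item We obtain the three parts of the theorem at the original rates. In place of independent innovations, we need only a bounded conditional fourth moment.
\end{enumerate}

Several ingredients are borrowed. Separating stationary from integrated regressors by a fixed transformation follows Sims, Stock and Watson (1990), and partialling out goes back to Frisch and Waugh (1933). Lemma \ref{rep} is a version of the Granger and Beveridge--Nelson (1981) representations; compare Hansen (2005) and GPY's Lemma 2.1. The supermartingale in Lemma \ref{expo} is a variant of those of Freedman (1975) and Dzhaparidze and van Zanten (2001). Analysing least squares through a self-normalized score and a smallest eigenvalue is the approach of Lai and Wei (1982) and of the literature surveyed by Ziemann et al.\ (2023). Other eigenvalue bounds for persistent regressors are given by Simchowitz et al.\ (2018), Sarkar and Rakhlin (2019) and Wijler (2022). Finally, squaring an autoregression to get at its sample second moment is a standard device (e.g., Phillips and Magdalinos, 2007). Our use of it resembles the derivation of the Cameron--Martin formula from It\^o's rule and an exponential martingale. We prove each ingredient in the form required.

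Section 2 states the assumptions and results, and Section 3 concludes. Appendix A contains the proofs.

We use the following notation: $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix; $I$ is an identity matrix; the columns of $\beta_\perp$ are an orthonormal basis of the null space of $\beta^\top$; a superscript $(j)$ marks a $j$th derivative; $\tilde c_2=\int u^2K(u)\,du$ and $\tilde v_0=\int K^2(u)\,du$ for the kernel $K$; $E_t$ is expectation given $\mathcal F_t=\sigma(\varepsilon_t,\varepsilon_{t-1},\ldots)$; $c$ and $C$ are positive constants, free of $T$, $t$ and $\tau$, that may change between appearances; and w.p.a.1 means with probability approaching one. Throughout, $T$ is large, and vectors or matrices of dimension zero are omitted.

\section{The Methodology and Asymptotics}

Section 2.1 splits the data into a stable autoregression and an approximate martingale. Section 2.2 defines the estimators and states the theorem.

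\subsection{Representation of $\{y_t\}$ and $\{\Delta y_t\}$}

Put $\Gamma=[\Gamma_1,\ldots,\Gamma_{p_0-1}]$, $\Delta x_t=[\Delta y_t^\top,\ldots,\Delta y_{t-p_0+2}^\top]^\top$ and $z_t=[y_t^\top,\Delta x_t^\top]^\top$.

\begin{assumption}\label{as1}\leavevmode
\begin{enumerate}
\item For each $\tau\in[0,1]$, $\alpha(\tau)$ and $\beta$ have rank $r_0$. The determinant of
\[
\mathcal C_\tau(L)=(1-L)I-\alpha(\tau)\beta^\top L-\sum_{j=1}^{p_0-1}\Gamma_j(\tau)(1-L)L^j
\]
has exactly $d-r_0$ roots at $L=1$, and its other roots satisfy $|L|>1$.
\item The functions $\alpha$, $\Gamma$ and $\omega$ have three continuous derivatives on $[0,1]$, and $z_0=O_P(1)$.
\item Almost surely, $E_{t-1}\varepsilon_t=0$ and $E_{t-1}(\varepsilon_t\varepsilon_t^\top)=I$. For some $\delta>4$, $\sup_tE|\varepsilon_t|^\delta<\infty$. The matrix $\Omega(\tau)=\omega(\tau)\omega^\top(\tau)$ is positive definite on $[0,1]$.
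\end{enumerate}
\end{assumption}

These conditions are taken from GPY's Assumption 1, whose part 1.c we do not use. GPY take $y_0=O_P(1)$ and generate the presample differences from the model with coefficients frozen at $\tau=0$. This gives $z_0=O_P(1)$, which is all we need to know about the initial values.

Let $\Theta=[\alpha,\Gamma]$, and define
\[
w_t=Q_1z_t\quad\text{with}\quad Q_1=\diag(\beta^\top,I),\qquad g_t=\beta_\perp^\top y_t .
\]
Then $[w_t^\top,g_t^\top]^\top=Qz_t$ for a constant nonsingular matrix $Q$, and \eqref{model} becomes
\begin{equation}\label{reg}
\Delta y_t=\Theta(\tau_t)w_{t-1}+u_t .
\end{equation}
To pass from $w_{t-1}$ to $w_t$, one adds $\beta^\top\Delta y_t$ to the first $r_0$ entries, shifts the lagged differences and inserts $\Delta y_t$. This defines constant matrices $A_0$ and $B$ such that $w_t=A_0w_{t-1}+B\Delta y_t$. With $A(\tau)=A_0+B\Theta(\tau)$, we thus have
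\begin{equation}\label{var}
w_t=A(\tau_t)w_{t-1}+Bu_t .
\end{equation}

\begin{lemma}\label{rep}
Under Assumption \ref{as1}, the following statements hold.
\begin{enumerate}
\item For some $\rho\in(0,1)$, $|A^j(\tau)|\le C\rho^j$ for all $j\ge0$, and $|A(\tau_t)\cdots A(\tau_{t-j+1})|\le C\rho^j$ for $1\le j\le t\le T$.
\item $\Sigma_w(\tau)=\sum_{j\ge0}A^j(\tau)B\Omega(\tau)B^\top A^j(\tau)^\top$ is continuous and positive definite on $[0,1]$.
\item Let $R=(I-A)^{-1}$, $F=\beta_\perp^\top(I+\Theta RB)\omega$ and $M_t=\sum_{j=1}^tF(\tau_j)\varepsilon_j$. The functions $R$ and $F$ are Lipschitz, $F(\tau)F^\top(\tau)\ge cI$, and
\begin{align}
w_{t-1}&=R(\tau_t)(Bu_t-\Delta w_t),\label{bn1}\\
|g_t-M_t|&\le C\Big(|z_0|+|w_t|+\frac1T\sum_{j=1}^T|w_j|\Big).\label{bn2}
\end{align}
\end{enumerate}
\end{lemma}

The lemma involves no probability. Note that $\Sigma_w(\tau)=E[\widetilde w_t(\tau)\widetilde w_t^\top(\tau)]$, where $\widetilde w_t(\tau)$ is the stationary solution of \eqref{var} with $A$ and $\omega$ frozen at $\tau$. This is how the matrix enters GPY's statement.

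\subsection{Model Estimation}

For a bandwidth $h$ and a point $\tau\in[0,1]$, write $s_t=(\tau_t-\tau)/h$ and $K_t=K(s_t)$. Let
\[
S_{T,l}(\tau)=\sum_{t=1}^TK_ts_t^l\,z_{t-1}z_{t-1}^\top,\quad
V_{T,l}(\tau)=\sum_{t=1}^TK_ts_t^l\,\Delta y_tz_{t-1}^\top,\quad
P_l=\frac1{Th}\sum_{t=1}^TK_ts_t^l .
\]
With $+$ marking the Moore--Penrose inverse, GPY's estimators are
\begin{align*}
[\widehat\Pi(\tau),\widehat\Gamma(\tau)]
&=[V_{T,0}(\tau),V_{T,1}(\tau)]
\begin{bmatrix}S_{T,0}(\tau)&S_{T,1}(\tau)\\S_{T,1}(\tau)&S_{T,2}(\tau)\end{bmatrix}^{+}
\begin{bmatrix}I\\0\end{bmatrix},\\
\widehat\Omega(\tau)&=\frac1{Th}\sum_{t=1}^T\pi_t\widehat u_t\widehat u_t^\top,
\qquad \pi_t=K_t\frac{P_2-s_tP_1}{P_0P_2-P_1^2},
\end{align*}
where $\widehat u_t=\Delta y_t-[\widehat\Pi(\tau_t),\widehat\Gamma(\tau_t)]z_{t-1}$.

\begin{assumption}\label{as2}\leavevmode
\begin{enumerate}
\item $K$ is nonnegative, symmetric, Lipschitz on $[-1,1]$ and zero elsewhere, with $K(0)>0$ and $\int K(u)\,du=1$. The bandwidth satisfies $h\to0$.
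\item $E_{t-1}|\varepsilon_t|^4\le C$ almost surely, and $(T/\log T)^{1-4/\delta}h\to\infty$.
\end{enumerate}
\end{assumption}

The first condition admits GPY's positive kernels, whether or not they vanish at $\pm1$. The bandwidth condition is theirs. They also assume that the $\varepsilon_t$ are independent, in which case the bound on $E_{t-1}|\varepsilon_t|^4$ follows from Assumption \ref{as1}.3. The next theorem therefore contains their Theorem 2.1.

\begin{theorem}\label{main}
Under Assumptions \ref{as1} and \ref{as2}, the following statements hold with
\[
\Sigma_{\rm co}(\tau)=\big(Q_1^\top\Sigma_w^{-1}(\tau)Q_1\big)\otimes\Omega(\tau),\qquad
\widehat\Sigma_{\rm co}(\tau)=\Big(\sum_{t=1}^TK_t\Big)S_{T,0}^+(\tau)\otimes\widehat\Omega(\tau).
\]
\begin{enumerate}
\item For each $\tau\in(0,1)$, provided that $Th^7\to0$,
\[
\sqrt{Th}\,\vect\Big([\widehat\Pi(\tau),\widehat\Gamma(\tau)]-[\Pi(\tau),\Gamma(\tau)]
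-\tfrac12h^2\tilde c_2[\Pi^{(2)}(\tau),\Gamma^{(2)}(\tau)]\Big)
\to_DN\big(0,\tilde v_0\Sigma_{\rm co}(\tau)\big).
\]
\item $\sup_{\tau\in[0,1]}\big|[\widehat\Pi(\tau),\widehat\Gamma(\tau)]-[\Pi(\tau),\Gamma(\tau)]\big|=O_P\big(h^2+\sqrt{\log T/(Th)}\big)$.
\item $\sup_{\tau\in[0,1]}\big|\widehat\Sigma_{\rm co}(\tau)-\Sigma_{\rm co}(\tau)\big|=O_P\big(h+\sqrt{\log T/(Th)}\big)$.
\end{enumerate}
\end{theorem}

The reason for the theorem can be seen in \eqref{reg}. The trend $g_{t-1}$ is included in the regression, but its true coefficient is zero at every date, so it creates no smoothing bias. Because it is almost orthogonal to $u_t$ and $w_{t-1}$, it barely affects the other estimates. Because it is large in every direction, its own estimated coefficient is negligible. What remains is a local linear regression on the stable process $w_{t-1}$.

\section{Conclusions}

The local linear theory for model \eqref{model} needs only an inequality for the stochastic trends, and not their limit distribution. This yields a short proof of GPY's Theorem 2.1 that also covers martingale difference innovations with bounded conditional fourth moments. We have not revisited their Theorems 2.2--2.5. In particular, the limit law of the estimated cointegration matrix is a Brownian functional and lies outside the present argument.

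\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beveridge, S. and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the `business cycle'. \emph{Journal of Monetary Economics}, 7, 151--174.
\item Dzhaparidze, K. and van Zanten, J. H. (2001). On Bernstein-type inequalities for martingales. \emph{Stochastic Processes and their Applications}, 93, 109--117.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3, 100--118.
\item Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. \emph{Econometrica}, 1, 387--401.
\item Gao, J., Peng, B. and Yan, Y. (2023). Time-varying vector error-correction models: Estimation and inference. arXiv:2305.17829.
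\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hansen, P. R. (2005). Granger's representation theorem: A closed-form expression for I(1) processes. \emph{Econometrics Journal}, 8, 23--38.
\item Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 154--166.
\item Li, D., Phillips, P. C. B. and Gao, J. (2016). Uniform consistency of nonstationary kernel-weighted sample covariances for nonparametric regression. \emph{Econometric Theory}, 32, 655--685.
\item Li, D., Phillips, P. C. B. and Gao, J. (2020). Kernel-based inference in time-varying coefficient cointegrating regression. \emph{Journal of Econometrics}, 215, 607--632.
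\item Liao, H. and Wang, X. (2026). Testing for smooth structural change in cointegrated systems. arXiv:2608.03773.
\item Phillips, P. C. B., Li, D. and Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics}, 196, 180--195.
\item Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{Journal of Econometrics}, 136, 115--130.
\item Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{International Conference on Machine Learning}. arXiv:1812.01251.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.
\item Sims, C. A., Stock, J. H. and Watson, M. W. (1990). Inference in linear time series models with some unit roots. \emph{Econometrica}, 58, 113--144.
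\item Wijler, E. (2022). A restricted eigenvalue condition for unit-root non-stationary data. arXiv:2208.12990.
\item Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N. and Pappas, G. J. (2023). A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.
\end{list}}

\newpage
\section*{Appendix A}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

Appendix A.1 fixes notation and Appendix A.2 states three lemmas. Lemma \ref{rep} and Theorem \ref{main} are proved in Appendix A.3, and the three lemmas in Appendix A.4.

\section{Extra Notation and Mathematical Symbols}

Set $n=Th$, $\gamma=\sqrt{\log T/n}$ and $c_T=h^2+\gamma$. The bandwidth condition in Assumption \ref{as2}.2 is equivalent to
\begin{equation}\label{band}
T\gamma^{\delta/2}=o(\log T).
\end{equation}
It implies $n\ge T^{4/\delta}$, so $\log T$ grows more slowly than any power of $n$.

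A \emph{block} is a set of consecutive dates in $\{1,\ldots,T\}$. Fix $\kappa\in(0,1)$ with $K\ge\kappa$ on $[-\kappa,\kappa]$. The blocks $\I=\{t:|s_t|\le1\}$ and $\J=\{t:|s_t|\le\kappa\}$ contain between $\kappa n-1$ and $2n+1$ dates. For vector sequences $p$ and $q$, define
\[
\ip pq=\frac1n\sum_{t=1}^TK_tp_tq_t^\top,\qquad \|p\|^2=\operatorname{tr}\ip pp,
\]
so that $|\ip pq|\le\|p\|\,\|q\|$. Dependence on $\tau$ is usually suppressed. We write $w_-$, $g_-$ and $M_-$ for the sequences $w_{t-1}$, $g_{t-1}$ and $M_{t-1}$, and put $v_t=(1,s_t)^\top\otimes w_{t-1}$.

If a block $J\subset\I$ has $m\ge cn$ dates, the matrix $n^{-1}\sum_{t\in J}(1,s_t)^\top(1,s_t)$ has bounded entries and determinant $m^2(m^2-1)/(12n^4)$. Hence, for all vectors $a$ and $b$,
\begin{equation}\label{affine}
\frac1n\sum_{t\in J}|a+s_tb|^2\ge c(|a|+|b|)^2 .
\end{equation}
Taking $J=\J$ shows that $P=n^{-1}\sum_tK_t(1,s_t)^\top(1,s_t)$ satisfies $cI\le P\le CI$ for every $\tau\in[0,1]$.

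For $\phi\in\mathbb R^T$, let $\TV(\phi)=\sum_{t=1}^{T+1}|\phi_t-\phi_{t-1}|$, with $\phi_0=\phi_{T+1}=0$. Call $\phi$ a \emph{local weight} if it vanishes outside $\I$ and $\TV(\phi)\le C$. Local weights are bounded. They include $K_ts_t^l$, $K_t^2$, $\pi_t$ and the indicators of blocks in $\I$. A local weight remains one after multiplication by a sequence that is bounded on $\I$ and has increments $O(1/n)$ there, such as a Lipschitz function of $\tau_t$.

\emph{All stochastic orders are uniform.} A quantity is $O_P(a_T)$ if, w.p.a.1, its norm is at most $a_T\zeta_T$ simultaneously for all $\tau\in[0,1]$ and for all dates, local weights and coefficient vectors under discussion, where $\zeta_T$ is a single tight sequence. We read $o_P(1)$ in the same way. In particular, weights and coefficient vectors may depend on the data.

Finally, let $w_t^\circ$ be the process $w_t$ in the special case $z_0=0$. It is $\mathcal F_t$-measurable and has finite fourth moments. By Lemma \ref{rep}.1,
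\begin{equation}\label{init}
\sum_{t=1}^T|w_{t-1}-w_{t-1}^\circ|\,|\varepsilon_t|\le C|w_0|\sum_{t\ge1}\rho^t|\varepsilon_t|=O_P(1).
\end{equation}

\section{Preliminary Lemmas}

\begin{alemma}\label{expo}
Fix $k>0$. For each $T$, consider at most $T^k$ real, square-integrable martingale difference sequences $(X_t,\mathcal F_t)_{t\le T}$. With probability at least $1-2/T$, each of them satisfies, for all $\phi\in\mathbb R^T$,
\[
\Big|\sum_t\phi_tX_t\Big|\le(k+3)\TV(\phi)\log T+\sum_t|\phi_t|\Big\{E_{t-1}X_t^2+|X_t|1(|X_t|>1)\Big\}.
\]
\end{alemma}

\begin{alemma}\label{stable}
Under Assumptions \ref{as1} and \ref{as2}, the following bounds hold, where $\phi$ ranges over local weights.
\begin{enumerate}
\item $\sum_{t\in\I}(|\varepsilon_t|^4+|w_{t-1}|^4+|w_t|^4)=O_P(n)$. Consequently, $|\varepsilon_t|$ and $|w_t|$ are $O_P(n^{1/4})$, while $\|u\|$, $\|v\|$ and $\|g_--M_-\|$ are $O_P(1)$.
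\item $n^{-1}\sum_t\phi_tY_t=O_P(\gamma)$ when $Y_t$ is $\varepsilon_t$, $\varepsilon_t\varepsilon_t^\top-I$ or $w_{t-1}\varepsilon_t^\top$.
\item $n^{-1}\sum_t\phi_t\{w_{t-1}w_{t-1}^\top-\Sigma_w(\tau)\}=O_P(h+\gamma)$.
\end{enumerate}
\end{alemma}

\begin{alemma}\label{trend}
Under Assumptions \ref{as1} and \ref{as2}, the sequences $f_t=(a+s_tb)^\top g_{t-1}$ satisfy
\[
|a|+|b|+|\ip fu|+|\ip fv|\le O_P(\gamma)\,\|f\|
\]
uniformly over $\tau\in[0,1]$ and $a,b\in\mathbb R^{d-r_0}$.
\end{alemma}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Lemma \ref{rep}]
(1). The map $(y_t,\ldots,y_{t-p_0+1})\mapsto(w_t,g_t)$ is a linear bijection. By \eqref{reg} and \eqref{var}, the companion matrix of $\mathcal C_\tau$ is therefore similar to
\[
\begin{bmatrix}A(\tau)&0\\ \beta_\perp^\top\Theta(\tau)&I\end{bmatrix},
\qquad\text{so}\qquad
\det\mathcal C_\tau(L)=(1-L)^{d-r_0}\det(I-LA(\tau)).
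\]
By Assumption \ref{as1}.1 and compactness, the spectral radius of $A(\tau)$ stays below some $\rho_1<1$. Cauchy's formula $A^j=(2\pi i)^{-1}\oint_{|x|=\rho_1}x^j(xI-A)^{-1}dx$ gives $|A^j(\tau)|\le C\rho_1^j$. Choose $m$ with $\sup_\tau|A^m(\tau)|\le1/4$. A product of $m$ consecutive factors is within $O(1/T)$ of some $A^m(\tau_t)$, so its norm is at most $1/2$. Splitting a longer product into groups of $m$ factors gives the second bound.

(2). The series converges uniformly, so it is continuous. In the model frozen at $\tau$ and started from zero, the inputs $u_1,\ldots,u_{p_0}$ can be chosen to produce any values of $y_1,\ldots,y_{p_0}$, and hence any $w_{p_0}$. Thus $[B,AB,\ldots,A^{p_0-1}B]$ has full row rank, and $\Sigma_w(\tau)>0$.

(3). By part (1), $I-A(\tau)$ is invertible on $[0,1]$, so $R$ and $F$ are continuously differentiable. Rearranging \eqref{var} gives \eqref{bn1}. Substituting it in \eqref{reg} gives
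\[
\Delta g_t=F(\tau_t)\varepsilon_t-\beta_\perp^\top\Theta(\tau_t)R(\tau_t)\Delta w_t .
\]
The coefficient of $\Delta w_t$ is bounded and has increments $O(1/T)$, so summation by parts yields \eqref{bn2}.

To find the rank of $F$, fix $\tau$ and $x$ with $\beta^\top x=0$. The vector $w=[0,x^\top,\ldots,x^\top]^\top$ satisfies $w=A_0w+Bx$. With $u=x-\Theta w$, this reads $w=Aw+Bu$. Hence $w=RBu$ and $(I+\Theta RB)u=x$. The range of $I+\Theta RB$ thus contains the columns of $\beta_\perp$. Since $\omega$ is invertible, $F(\tau)$ has full row rank, and compactness gives $FF^\top\ge cI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin by partialling out the trends. Let $\mathcal G$ be the space of the sequences $f$ in Lemma \ref{trend}. It does not depend on $\tau$, and its dimension is at most $2d$. By that lemma, w.p.a.1, $\|f\|=0$ forces $a=b=0$ for every $\tau$. Let $H$ be the orthogonal projection on $\mathcal G$ for $\ip\cdot\cdot$, applied to vector sequences coordinatewise. If $p$ is a coordinate of $u$ or $v$, the lemma gives $\|Hp\|^2=\ip{Hp}p\le O_P(\gamma)\|Hp\|$. Thus
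\begin{equation}\label{proj}
\|Hu\|+\|Hv\|=O_P(\gamma).
\end{equation}
Together with Lemma \ref{stable}.3, this yields
\begin{equation}\label{gram}
G:=\ip vv-\ip{Hv}{Hv}=P\otimes\Sigma_w(\tau)+O_P(h+\gamma).
\end{equation}
The matrix $G$ is the Schur complement of the trend block in the local design matrix, and $P\otimes\Sigma_w\ge cI$. So, w.p.a.1, the design is nonsingular for all $\tau$. The Moore--Penrose inverses are then ordinary inverses, and we may change the regressors from $z_{t-1}$ to $Qz_{t-1}$.

For $t\in\I$, \eqref{reg} and Taylor's formula give
\begin{equation}\label{taylor}
e_t:=\Delta y_t-[\Theta(\tau),h\Theta^{(1)}(\tau)]v_t
=u_t+\tfrac12h^2s_t^2\Theta^{(2)}(\tau)w_{t-1}+O(h^3)|w_{t-1}| .
\end{equation}
Hence $\|e-u\|=O_P(h^2)$. By \eqref{proj} and Lemma \ref{stable}, both $\|He\|$ and $\ip ev$ are $O_P(c_T)$. Write the weighted least squares fit of $e_t$ as $Dv_t+\widehat f_t$, where $D=[D_0,D_1]$ and $\widehat f_t=(\Phi_0+s_t\Phi_1)g_{t-1}$. Since $[\Pi,\Gamma]=\Theta Q_1$,
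\begin{equation}\label{error}
[\widehat\Pi(\tau),\widehat\Gamma(\tau)]-[\Pi(\tau),\Gamma(\tau)]=[D_0,\Phi_0]Q .
\end{equation}
The normal equations are $\widehat f=He-DHv$ and $DG=\ip ev-\ip{He}{Hv}$. By \eqref{proj} and \eqref{gram},
\begin{equation}\label{D}
D=\ip ev\big(P^{-1}\otimes\Sigma_w^{-1}(\tau)\big)+O_P\big((h+\gamma)c_T\big).
\end{equation}
It follows in turn that
\begin{equation}\label{rates}
D=O_P(c_T),\qquad \|\widehat f\|=O_P(c_T),\qquad \Phi_0=O_P(\gamma c_T),
\end{equation}
where the last bound is Lemma \ref{trend} applied to each coordinate of $\widehat f$.

\medskip
(1). For $\tau\in[h,1-h]$, Riemann sums give $P=\diag(1,\tilde c_2)+O(1/n)$. By \eqref{taylor} and Lemma \ref{stable},
\[
\ip e{w_-}=\ip u{w_-}+\tfrac12h^2\tilde c_2\Theta^{(2)}(\tau)\Sigma_w(\tau)+O_P\big(h^2(h+\gamma)\big).
\]
In view of \eqref{D} and \eqref{rates}, the estimation error \eqref{error} equals
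\[
\tfrac12h^2\tilde c_2[\Pi^{(2)}(\tau),\Gamma^{(2)}(\tau)]+\ip u{w_-}\Sigma_w^{-1}(\tau)Q_1+O_P\big((h+\gamma)c_T\big).
\]
When $Th^7\to0$, the remainder is negligible, because
\[
\sqrt n\,(h+\gamma)c_T=\sqrt{Th^7}+(h+h^2)\sqrt{\log T}+n^{-1/2}\log T\to0 .
\]

Now fix $\tau\in(0,1)$. By \eqref{init}, $\sqrt n\vect\ip u{w_-}=\sum_tZ_t+o_P(1)$ with $Z_t=n^{-1/2}K_t\,w_{t-1}^\circ\otimes u_t$. We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1, with the Cram\'er--Wold device). If an array of square-integrable martingale differences satisfies $\sum_tE_{t-1}|Z_t|^4\to_P0$ and $\sum_tE_{t-1}(Z_tZ_t^\top)\to_P\Lambda$ for a nonrandom $\Lambda$, then $\sum_tZ_t\to_DN(0,\Lambda)$. Here Lemma \ref{stable}, applied to $w_t^\circ$, shows that the first sum is $O_P(1/n)$ and that the second is
\[
\frac1n\sum_tK_t^2\,w_{t-1}^\circ w_{t-1}^{\circ\top}\otimes\Omega(\tau_t)\to_P\tilde v_0\,\Sigma_w(\tau)\otimes\Omega(\tau).
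\]
Multiplying $\sum_tZ_t$ by $(Q_1^\top\Sigma_w^{-1}(\tau))\otimes I$ gives the stated limit.

\medskip
(2). This is immediate from \eqref{error} and \eqref{rates}.

\medskip
(3). Let $U=\ip{g_-}{g_-}^{-1/2}$. For a unit vector $x$, the choice $a=Ux$, $b=0$ in Lemma \ref{trend} has $\|f\|=1$. Hence $U$ and $U\ip{g_-}{w_-}$ are $O_P(\gamma)$. With $\bar U=\diag(I,U)$, Lemma \ref{stable}.3 gives
\[
n^{-1}\bar UQS_{T,0}(\tau)Q^\top\bar U=\diag\big(P_0\Sigma_w(\tau),I\big)+O_P(h+\gamma).
\]
Inverting, and using $\sum_tK_t=nP_0$ and $U=O_P(\gamma)$, we obtain
\[
\Big(\sum_tK_t\Big)S_{T,0}^{-1}(\tau)=Q_1^\top\Sigma_w^{-1}(\tau)Q_1+O_P(h+\gamma).
\]
It remains to prove that $\widehat\Omega(\tau)-\Omega(\tau)=O_P(c_T)$.

Displaying the point of estimation as an argument, we have $u_t-\widehat u_t=D_0(\tau_t)w_{t-1}+\widehat f_t(\tau_t)$. Take a block $J$ of at most $\kappa n$ dates. Let $\ell_t$, $t\in J$, be the diagonal entries of the Euclidean projection matrix of $\mathbb R^J$ on the restriction of $\mathcal G$ to $J$. Then $\sum_{t\in J}\ell_t\le2d$, and the Cauchy--Schwarz inequality gives $f_t^2\le\ell_t\sum_{j\in J}f_j^2$ for all $f\in\mathcal G$. For $t\in J$, the kernel centred at $\tau_t$ is at least $\kappa$ on $J$. So \eqref{rates} yields
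\[
\sum_{t\in J}|\widehat f_t(\tau_t)|^2\le\sum_{t\in J}\ell_t\sum_{j\in J}|\widehat f_j(\tau_t)|^2
\le\frac{2dn}{\kappa}\sup_\tau\|\widehat f\|^2=O_P(nc_T^2).
\]
A bounded number of such blocks covers $\I$. As $D_0=O_P(c_T)$, it follows that $n^{-1}\sum_{t\in\I}|\widehat u_t-u_t|^2=O_P(c_T^2)$. By the Cauchy--Schwarz inequality and Lemma \ref{stable},
\[
\widehat\Omega(\tau)=\frac1n\sum_t\pi_tu_tu_t^\top+O_P(c_T)=\frac1n\sum_t\pi_t\Omega(\tau_t)+O_P(c_T).
\]
The last average is $\Omega(\tau)+O(h^2)$, since $\sum_t\pi_t=n$ and $\sum_t\pi_ts_t=0$.
\end{proof}

\section{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{expo}]
For every real $x$,
\[
\exp\{x-|x|1(|x|>1)\}\le1+x+x^2 .
\]
For $|x|\le1$ this is the usual bound on $e^x$. For $|x|>1$, the left side is at most one and the right side is at least one. Let $q_t$ denote the expression in braces in the lemma. Then
\[
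E_{t-1}\exp(\pm X_t-q_t)\le(1+E_{t-1}X_t^2)\exp(-E_{t-1}X_t^2)\le1 ,
\]
so $E\exp\sum_{t\in J}(\pm X_t-q_t)\le1$ for each block $J$. There are at most $T^2$ blocks. By Markov's inequality and a union bound, with probability at least $1-2/T$,
\[
\Big|\sum_{t\in J}X_t\Big|\le(k+3)\log T+\sum_{t\in J}q_t
\]
for all blocks and all the sequences.

If $\phi\ge0$, write $\phi_t=\int_0^\infty1(\phi_t>x)\,dx$. The set $\{t:\phi_t>x\}$ is a union of $N(x)=\sum_t1(\phi_{t-1}\le x<\phi_t)$ disjoint blocks, and $\int_0^\infty N(x)\,dx\le\TV(\phi)$. Adding the last display over these blocks and integrating in $x$ proves the claim. For general $\phi$, apply this to the positive and negative parts, whose total variations add up to $\TV(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stable}]
(1). Let $\chi_t=\min(\gamma^2|\varepsilon_t|^4,1)$, so that
\[
\gamma^2|\varepsilon_t|^4\le\chi_t+\gamma^{\delta/2}|\varepsilon_t|^\delta .
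\]
By \eqref{band} and Markov's inequality, the sum of the last term over all $t\le T$ is $o_P(\log T)$. The variables $X_t=\chi_t-E_{t-1}\chi_t$ satisfy $|X_t|\le1$ and $E_{t-1}X_t^2\le E_{t-1}\chi_t\le C\gamma^2$. Lemma \ref{expo} therefore gives $\sum_{t\in J}\chi_t=O_P(\log T)$ uniformly over blocks $J$ of at most $2n+1$ dates. Dividing by $\gamma^2$, we get $\sum_{t\in J}|\varepsilon_t|^4=O_P(n)$ on all such blocks.

By \eqref{var} and Lemma \ref{rep}.1, $|w_t|\le C\rho^t|w_0|+C\sum_{j=0}^{t-1}\rho^j|\varepsilon_{t-j}|$. Minkowski's inequality for sums of fourth powers transfers the bound to $w_t$. Since $O(T/n)$ windows cover the sample, we also have $T^{-1}\sum_j|w_j|=O_P(1)$. The bound on $\|g_--M_-\|$ now follows from \eqref{bn2}.

(2). By \eqref{init}, we may replace $w_{t-1}$ by $w_{t-1}^\circ$. Let $Y_t$ now denote one entry of the variable concerned. It is a martingale difference, and $\sum_{t\in\I}(E_{t-1}Y_t^2+Y_t^2)=O_P(n)$ by part (1) and Assumption \ref{as2}.2. Apply Lemma \ref{expo} to $X_t=\gamma Y_t$, using $|x|1(|x|>1)\le x^2$. This gives $\gamma|\sum_t\phi_tY_t|\le C\log T+O_P(n\gamma^2)=O_P(n\gamma^2)$.

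(3). Put $W=n^{-1}\sum_t\phi_tw_{t-1}w_{t-1}^\top$ and $\bar\phi=n^{-1}\sum_t\phi_t$. By summation by parts, $n^{-1}\sum_t\phi_tw_tw_t^\top$ differs from $W$ by at most $n^{-1}\TV(\phi)\max_t|w_t|^2=O_P(n^{-1/2})$. Substitute \eqref{var} for $w_t$ in this sum. Freezing $A$ and $\omega$ at $\tau$ costs $O_P(h)$ by part (1). Part (2) then gives
\[
W=A(\tau)WA^\top(\tau)+\bar\phi\,B\Omega(\tau)B^\top+O_P(h+\gamma).
\]
Iterating this identity and using $|A^j(\tau)|\le C\rho^j$, we obtain $W=\bar\phi\,\Sigma_w(\tau)+O_P(h+\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trend}]
Put $\lambda_t=a+s_tb$ and $\theta=|a|+|b|$. It suffices to prove the inequality for
\[
f_t=\lambda_t^\top M_{t-1}.
\]
Indeed, suppose it holds for this $f$, and let $f_t'=\lambda_t^\top g_{t-1}$. Lemma \ref{stable}.1 gives $\|f'-f\|=O_P(\theta)=O_P(\gamma)\|f\|$. So $\|f\|\le2\|f'\|$ w.p.a.1, and passing from $f$ to $f'$ changes the two inner products by $O_P(\gamma)\|f\|$.

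The case $\theta=0$ is trivial. Otherwise, by homogeneity, we rescale $(a,b)$ so that
\begin{equation}\label{norm}
\|f\|+n^{1/3}\theta=1 .
\end{equation}
We shall show that $\theta$, $\ip fu$ and $\ip fv$ are then $O_P(\gamma)$. Since $n^{1/3}\gamma\to0$, \eqref{norm} will give $\|f\|\ge1/2$ w.p.a.1, and the lemma will follow.

\medskip
\emph{Step 1: the size and increments of $f$.} By Lemma \ref{stable}.2, $|M_{t-1}-M_{j-1}|=O_P(n\gamma)$ for $t,j\in\I$. For each $j\in\I$, the affine sequence $t\mapsto a^\top M_{j-1}+s_tb^\top M_{j-1}$ is thus within $O_P(n\gamma\theta)$ of $f_t$ on $\I$. Its norm is at most $1+O_P(n\gamma\theta)$. Since $P\ge cI$,
\[
|a^\top M_{j-1}|+|b^\top M_{j-1}|=O_P(1+n\gamma\theta),\qquad j\in\I .
\]
By \eqref{norm}, $n\gamma\theta\le n^{1/6}\sqrt{\log T}=o(n^{1/5})$. Hence, for $t\in\I$,
\begin{equation}\label{size}
f_t=O_P(n^{1/5}),\qquad f_{t+1}-f_t=\xi_t+\eta_t,
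\end{equation}
where
\begin{equation}\label{incr}
\xi_t=\lambda_{t+1}^\top F(\tau_t)\varepsilon_t,\qquad
\eta_t=n^{-1}b^\top M_{t-1}=O_P(n^{-1}+\gamma\theta).
\end{equation}

\medskip
\emph{Step 2: the score.} We claim that, for local weights with $|\phi_t|\le CK_t$,
\begin{equation}\label{score}
\frac1n\sum_t\phi_tf_t\varepsilon_t=O_P(\gamma).
\end{equation}
Write $\lambda_t=a_0+\tau_tb_0$, where $a_0=a-\tau b/h$ and $b_0=b/h$ have norm at most $T$. Round the entries of $a_0$ and $b_0$ towards zero to multiples of $T^{-2}$, and let $\bar f$ be the resulting version of $f$. Then
\[
\max_t|\bar f_t-f_t|\le CT^{-2}\sum_{j=1}^T|\varepsilon_j|=O_P(1/T).
\]
The rounded pair lies in a nonrandom set of at most $(2T^3+1)^{2d}$ points, whatever $\tau$, $a$ and $b$ may be. For each point of that set and each coordinate $i$, $X_t=\gamma\bar f_t\varepsilon_{t,i}$ is a square-integrable martingale difference sequence with $E_{t-1}X_t^2=\gamma^2\bar f_t^2$. Apply Lemma \ref{expo} to this whole family.

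For the $\bar f$ at hand, \eqref{size} and Lemma \ref{stable}.1 give $|X_t|=O_P(\gamma n^{1/5+1/4})=o_P(1)$ on $\I$. The indicator terms in Lemma \ref{expo} therefore vanish w.p.a.1, and
\[
\gamma\Big|\sum_t\phi_t\bar f_t\varepsilon_{t,i}\Big|\le C\log T+Cn\gamma^2\|\bar f\|^2=O_P(n\gamma^2).
\]
Replacing $\bar f$ by $f$ changes the average in \eqref{score} by $O_P(1/T)$, so the claim holds. Taking the entries of $K_t\omega(\tau_t)$ as weights gives $\ip fu=O_P(\gamma)$.

\medskip
\emph{Step 3: the signal.} Write $\J=\{t_1,\ldots,t_2\}$. Let $\psi_t=n^{-1}\min(t-t_1,t_2-t)$ on $\J$, and $\psi_t=0$ elsewhere. This is a local weight with $0\le\psi_t\le CK_t$ and $|\psi_t-\psi_{t-1}|\le CK_t/n$. By \eqref{size},
\[
\tfrac12\xi_t^2\le(\xi_t+\eta_t)^2+\eta_t^2=f_{t+1}^2-f_t^2-2f_t\xi_t+(\eta_t^2-2f_t\eta_t).
\]
Multiply by $\psi_t/n$ and sum by parts:
\[
\frac1{2n}\sum_t\psi_t\xi_t^2\le\frac1n\sum_t(\psi_{t-1}-\psi_t)f_t^2
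-\frac2n\sum_t\psi_tf_t\xi_t+\frac1n\sum_t\psi_t(\eta_t^2-2f_t\eta_t).
\]
The first term on the right is at most $C\|f\|^2/n\le C/n$. The second is $O_P(\gamma\theta)$ by \eqref{score}, with the entries of $\theta^{-1}\psi_tF^\top(\tau_t)\lambda_{t+1}$ as weights. The third is $O_P(n^{-1}+\gamma\theta)$ by \eqref{norm} and \eqref{incr}. By Lemma \ref{stable}.2, the left side equals
\[
\frac1{2n}\sum_t\psi_t|F^\top(\tau_t)\lambda_{t+1}|^2+O_P(\gamma\theta^2)\ge(c-o_P(1))\theta^2 .
\]
For this inequality we used $FF^\top\ge cI$, the fact that $\psi_t\ge c$ on the middle third of $\J$, and \eqref{affine}. Thus $\theta^2=O_P(n^{-1}+\gamma\theta)$. Since $n^{-1}\le\gamma^2$, it follows that $\theta=O_P(\gamma)$.

\medskip
\emph{Step 4: the stable regressors.} Substitute \eqref{bn1} for $w_{t-1}$ in $\ip fv$. The part involving $u_t$ is $O_P(\gamma)$ by \eqref{score}. Each entry of the other part is a bounded number of terms $n^{-1}\sum_t\phi_tf_t\Delta w_{t,i}$, where $\phi_t$ is an entry of $-K_ts_t^lR(\tau_t)$ and $l\in\{0,1\}$. Summation by parts over $\I$ bounds such a term by
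\[
\frac Cn\max_{t\in\I}|f_t|\max_{0\le t\le T}|w_t|+\frac Cn\sum_{t\in\I}|\xi_t+\eta_t|\,|w_t| .
\]
The first summand is $O_P(n^{1/5+1/4-1})=O_P(\gamma)$. By Step 3 and \eqref{incr}, $|\xi_t+\eta_t|\le O_P(\gamma)(1+|\varepsilon_t|)$, so the second is $O_P(\gamma)$ by Lemma \ref{stable}.1. Hence $\ip fv=O_P(\gamma)$, which was the last bound required.
\end{proof}

\end{document}
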